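# The Price of Sympathy: Mean versus Tail Latency in the Heavy-Tailed M/G/n

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the conflict between mean and tail response time in the preemptive M/G/$n$ queue with $n\ge2$ servers and known, regularly varying job sizes of index $\alpha>1$. At every load $\rho<1$, we prove that no policy is both mean optimal and strongly tail optimal. This answers a question of Li, Harchol-Balter and Scheller-Wolf.

We also measure the conflict. Suppose that, beyond response time $t$, the tail must stay within a factor $1+\varepsilon$ of the asymptotic tail of SPLIT and DynaSPLIT. We give matching lower and upper bounds on the least possible increase in mean response time, suitably normalized, as $t\to\infty$ and then $\varepsilon\to0$. This price is $\Theta(1)$ when $\rho<\frac{n-1}{n}$. At $\rho=\frac{n-1}{n}$ it is logarithmic in $1/\varepsilon$ if $\alpha<2$ and polynomial if $\alpha>2$. When $\rho>\frac{n-1}{n}$ it drops to $(n-1)\log^*(1/\varepsilon)+O(1)$, where $\log^*$ is the iterated logarithm.

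## 1 Introduction

A system designer usually cares about both the mean and the tail of response time. With one server and heavy-tailed job sizes, one policy serves both goals. Shortest Remaining Processing Time (SRPT) minimizes the mean [3], and it lets a very large job use all the capacity that the other jobs leave over [4].

With several servers, SRPT-$n$ loses the second property. Li, Harchol-Balter and Scheller-Wolf [1] improved on its tail by giving large jobs some priority, which they call sympathy. They closed by asking whether one policy can optimize both the mean and the tail. This paper shows that none can, and determines how close one can come.

### 1.1 Definition of the price

Let $S$ be the job size, $\rho$ the load, and $T^\pi$ the response time under policy $\pi$. A policy $\pi$ is *strongly tail optimal* if $\limsup_{u\to\infty}\mathbb P[T^\pi>u]/\mathbb P[T^{\pi'}>u]\le1$ for every policy $\pi'$. Define a job's *ideal response time* by
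$$X:=S/\kappa,\qquad \kappa:=\min\{1,\,n(1-\rho)\}.$$
The benchmark tail is $\mathbb P[X>u]$. It is attained asymptotically by SPLIT [1] when $\rho<\frac{n-1}{n}$, and by DynaSPLIT [2] otherwise.

We call $\pi$ *$(\varepsilon,t)$-tail optimal* if
$$\mathbb P[T^\pi>u]\le(1+\varepsilon)\,\mathbb P[X>u]\qquad\text{for all }u\ge t. \tag{1}$$
Let $\mathrm{OPT}:=\inf_\pi\mathbf E[T^\pi]$, and call a policy *mean optimal* if it attains this infimum. Set
$$\Delta(\varepsilon,t):=\inf\{\mathbf E[T^\pi]:\pi\text{ satisfies (1)}\}-\mathrm{OPT},\qquad H(t):=\mathbf E[X;\,X>t].$$
The lower and upper *price* are
$$\Pi^-(\varepsilon):=\liminf_{t\to\infty}\frac{\Delta(\varepsilon,t)}{H(t)},\qquad \Pi^+(\varepsilon):=\limsup_{t\to\infty}\frac{\Delta(\varepsilon,t)}{H(t)}.$$
By Little's law, the price can be read as the number of extra jobs that the system must hold while a job with $X>t$ is present.

### 1.2 Brief summary of results

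Table 1 gives the price in each load regime. It is positive in all three, and it grows fastest at the boundary between the two regimes of [1].

**Table 1.** The price as $\varepsilon\to0$, for $n\ge2$. Constants depend on $n$, the load and the size distribution.

| Load | Price |
|---|---|
| Low, $\rho<\frac{n-1}{n}$ | $\Theta(1)$ |
| Critical, $\rho=\frac{n-1}{n}$, with $\alpha<2$ | $\Theta(\log(1/\varepsilon))$ |
| Critical, Pareto sizes with $\alpha=2$ | $\Theta(\log^2(1/\varepsilon))$ |
| Critical, Pareto sizes with $\alpha>2$ | $\Theta(\varepsilon^{-(\alpha-2)/(\alpha-1)})$ |
| High, $\rho>\frac{n-1}{n}$ | $(n-1)\log^*(1/\varepsilon)+O(1)$ |

Here $\log^*x$ is the number of times the natural logarithm must be applied to bring $x$ down to at most $1$.

### 1.3 Intuition behind our approach

The first obstacle is that neither $\mathrm{OPT}$ nor a mean-optimal policy is known. We construct random times at which all non-idling policies are empty together. Any policy can then be changed from the arrival of a very large job until the next such time, with no effect elsewhere. This reduces both bounds to a question about the stay of one large job.

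At high load, that job finishes near its ideal time only if the servers almost never idle. The scheduler must therefore hold other jobs in reserve for lulls in the arrivals. A reserve of bounded-size jobs would need about $\log(1/\varepsilon)$ of them.

Heavy tails allow a much smaller reserve. If one reserve runs out a fraction $p$ of the time, we can back it with $n-1$ jobs of size $p^{-c}$, for a small $c>0$. Such jobs arrive far faster than they are used up, so the backup runs out only a fraction $\exp(-p^{-c'})$ of the time. Each group of $n-1$ jobs thus buys one exponentiation. Our lower bound shows that it cannot buy more.

### 1.4 Contributions

- We prove that mean optimality and strong tail optimality are incompatible, for every $n\ge2$ and $\rho<1$ (Section 4).
- We prove lower bounds on the price in all three load regimes. They cover randomized and history-dependent policies (Section 5).
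- We match these bounds with two constructions: STOCK at high load, and SHARE at low and critical load (Section 6).

## 2 Prior Work

### 2.1 Optimizing the mean

SRPT-$n$ is mean optimal in the heavy-traffic limit, under a tail condition on job sizes [5]. At each fixed load it is beaten by a policy of Grosof and Hurtado-Lange [6], which sometimes saves a small job to improve later utilization. Our reserves extend that idea, and like [6] we compare policies one deviation at a time.

The growth rates that we find at critical load are those of single-server SRPT in heavy traffic [7]. Our lower bound at that load uses a variant of the identity in [8] that counts jobs by integrating work over size thresholds.

### 2.2 Optimizing the tail

For one server, see [4, 9]. For several servers, [1] introduces SPLIT and proves that SRPT-$n$ is not strongly tail optimal. It also identifies idle servers as the obstacle at high load. DynaSPLIT [2] attains the benchmark for $\rho\ge\frac{n-1}{n}$ by serving a large job at slightly less than the spare capacity. SHARE borrows this margin.

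The optimality theorems in [1, 2] concern the tail alone. Since SRPT-$n$ is not mean optimal [6], its failure does not settle whether the two goals conflict. We know of no earlier bound on that conflict.

### 2.3 Holding work to prevent idleness

Safety stocks are a standard tool in the control of queues [10], and a related device appears in size-aware dispatching [13]. Logarithmic delay trade-offs arise in admission and flow control [11, 12]. STOCK gets below the logarithm by choosing the sizes of the jobs it holds. Levels spaced like a tower of exponentials have been used for a different scheduling problem in [17].

## 3 Problem Setting and Notation

### 3.1 Problem setting

**System model.** There are $n\ge2$ unit-speed servers. Jobs arrive in a Poisson process of rate $\lambda$, with i.i.d. sizes $S>0$. We write $r:=\lambda\mathbf E[S]=n\rho$ and assume $r<n$.

**Policies.** A policy gives each job a service rate in $[0,1]$, with total at most $n$. Preemption is free and sizes are known on arrival. A policy may randomize and use the whole past, but not future arrivals. We work in steady state, meaning that the schedule and the arrivals are jointly stationary. We write $N$ for the number of jobs present. A schedule is *non-idling* if its total rate is always $\min\{N,n\}$.

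**Heavy-tailed job sizes.** The tail $\bar F(x):=\mathbb P[S>x]$ satisfies $\bar F(kx)/\bar F(x)\to k^{-\alpha}$ for every $k>0$, where $\alpha>1$. Define
$$r_{>x}:=\lambda\mathbf E[S;S>x],\qquad m_2(x):=\mathbf E[S^2;S\le x],\qquad \varphi(x):=\frac{m_2(x)}{x\,r_{>x}}.$$
By Karamata's theorem [16], $H(x)$ and $r_{>x}$ are regularly varying with exponent $1-\alpha$, and both are of order $x\bar F(x)$. The functions $m_2$ and $\varphi$ are regularly varying with exponents $(2-\alpha)^+$ and $(\alpha-2)^+$. Since $m_2(x)\ge\frac{x^2}{4}\mathbb P[x/2<S\le x]$, there is $c_1>0$ such that $\varphi(x)\ge c_1$ for large $x$.

Let $x_\varepsilon:=\sup(\{1\}\cup\{x:r_{>x}\ge\varepsilon\})$ and
$$J(\varepsilon):=1+\int_1^{x_\varepsilon}\frac{\varphi(x)}{x}\,dx.$$
Then $J(\varepsilon)\to\infty$ as $\varepsilon\to0$, at the rates listed for critical load in Table 1.

**Conventions.** Constants $c,C>0$ depend only on $n$, $\lambda$ and the law of $S$, and may change from line to line. A constant $C_\varepsilon$ may also depend on $\varepsilon$. Unless stated otherwise, $o(\cdot)$ refers to $t\to\infty$ with $\varepsilon$ fixed.

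### 3.2 Preliminaries

Give each job the *inflated size*
$$\hat S:=S+\tfrac n\kappa\,S\,\mathbf 1\{S>b\}.$$
Choose $b$ so large that $\hat r:=\lambda\mathbf E[\hat S]<n$. At high load, require also that $\lambda\mathbf E[S;S\le b]>n-1$. Let $A(s)$ and $\hat A(s)$ be the total size and total inflated size arriving in $(0,s]$.

Let $Z$ be the stationary workload of one server of speed $n$ that is fed the inflated sizes. A *reset* is a time at which $Z$ has been zero for exactly $nb$ time units. A *cycle* runs from one reset to the next. Resets do not depend on the policy.

**Lemma 1.** *A non-idling schedule that is empty at one reset holds at most $Z+nb$ work from then on, and is empty at every later reset. Given the past, the expected time to the next reset is at most $C(1+Z)$. Any non-idling schedule holding work $w$ empties in expected time at most $C(1+w)$.*

*Proof.* Let $\Phi:=\sum_j\big(R_j+n(R_j-b)^+\big)$, where the $R_j$ are the remaining sizes. If $\Phi>nb$, then either all servers are busy, or a job with $R_j>b$ is served at rate $1$. In both cases $\Phi$ falls at rate at least $n$. An arrival raises $\Phi$ by at most $\hat S$. Hence $\Phi\le Z+nb$.

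When $Z$ reaches zero, at most $nb$ work remains, and it is cleared within $nb$ time units if nothing arrives. The process $Z$ reaches zero in expected time $Z/(n-\hat r)$. Each idle period then produces a reset with probability $e^{-\lambda nb}$. For the last claim, start a fresh copy of $Z$ at $(n+1)w\ge\Phi$. ∎

Any schedule can be *filled*: run it in simulation, give each unfinished job at least its simulated rate, and hand out the leftover capacity in arrival order. No job finishes later as a result. By Lemma 1, we may therefore assume that **every policy is non-idling and empty at resets**.

The next two estimates are proved in Appendix A. Define the busy period $B(w):=\inf\{s\ge0:w+\hat A(s)\le ns\}$. Its mean is $w/(n-\hat r)$.

**Lemma 2.** *If $u\ge1$ and $w\le(n-\hat r)u/2$, then $\mathbb P[B(w)>u]\le C(1+w)\bar F(u)$.*

Fix $\gamma:=(n-\hat r)/(16n)$.

**Lemma 3.** *There is a constant $\delta\in(0,\gamma]$ with the following property. Let $\sigma$ be the time from the start of a cycle until a job larger than $\delta t$ arrives or the cycle ends. Let $M$ be the number, and $V$ the total inflated size, of the cycle's arrivals strictly before then. For all $u\ge t\ge1$,*
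$$\mathbf E\big[(1+M)(1+V);\ \max\{\sigma,V\}>\gamma u\big]\le Cu^{-\alpha-1}.$$

Finally, let LCFS-$n$ be the policy that serves the $n$ most recent arrivals present. Under it a job of size $x$ waits only while $n$ later arrivals are served, so its response time is at most $B(nx)$. In particular, $\mathrm{OPT}<\infty$.

## 4 Main Theorem and Proof Outline

**Theorem 4.** *There are constants $c,C,\bar\varepsilon>0$ such that the following hold for all $\varepsilon\in(0,\bar\varepsilon]$.*

1. *If $\rho<\frac{n-1}{n}$, then $c\le\Pi^-(\varepsilon)\le\Pi^+(\varepsilon)\le C$.*
2. *If $\rho=\frac{n-1}{n}$, then $cJ(\varepsilon)\le\Pi^-(\varepsilon)\le\Pi^+(\varepsilon)\le CJ(\varepsilon)$.*
3. *If $\rho>\frac{n-1}{n}$, then $\big|\Pi^\pm(\varepsilon)-(n-1)\log^*(1/\varepsilon)\big|\le C$.*

*Proof.* The lower bounds are Lemmas 9, 8 and 7, respectively. In case 2, the additive constant of Lemma 8 is absorbed because $J(\varepsilon)\to\infty$. The upper bounds are Lemma 14 in cases 1 and 2, and Lemma 11 in case 3. ∎

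**Corollary 5.** *There is $\varepsilon_1>0$ such that every mean-optimal policy $\pi$ has*
$$\limsup_{u\to\infty}\frac{\mathbb P[T^\pi>u]}{\mathbb P[X>u]}\ge1+\varepsilon_1.$$
*Hence no policy is both mean optimal and strongly tail optimal.*

*Proof.* Choose $\varepsilon_1$ with $\Pi^-(\varepsilon_1)>0$. If the limsup is below $1+\varepsilon_1$, then $\pi$ is $(\varepsilon_1,t)$-tail optimal for all large $t$. Thus $\mathbf E[T^\pi]\ge\mathrm{OPT}+\Delta(\varepsilon_1,t)>\mathrm{OPT}$.

A strongly tail optimal policy has limsup at most $1$. This is because, for every small $\varepsilon$, Theorem 4 supplies a competitor satisfying (1) for some $t$. ∎

## 5 Lower Bounds on the Price

Fix $\varepsilon\in(0,1)$ and a finite $L>\Pi^-(\varepsilon)$; if there is no such $L$, there is nothing to prove. Along some sequence $t\to\infty$, there are $(\varepsilon,t)$-tail optimal policies $\pi$ with $\mathbf E[T^\pi]\le\mathrm{OPT}+LH(t)$. We bound $L$ from below.

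### 5.1 The stay of a large job

*Tag* a job if it is the first in its cycle with $X>t$, and it finds $Z\le\sqrt t$ on arrival. Let $\theta$ be the stationary probability that $Z\le\sqrt t$ and the current cycle has had no job with $X>t$ so far. Then $\theta\to1$.

By PASTA (Poisson arrivals see time averages), tagged jobs arrive at rate $\lambda\theta\,\mathbb P[X>t]$. The size of a tagged job is independent of the past and has the law of $S$ given $X>t$.

Let $\mathbf E^\circ$ denote expectation as seen from a tagged job arriving at time $0$. Under $\mathbf E^\circ$, the symbols $S,X,T$ refer to this job. Let $\tau$ be the next reset. For large $t$ we have $\tau\ge\hat S/n\ge X$. Call a job *new* if it arrives after time $0$. We use the following notation:

- $h:=\mathbf E^\circ[X]=H(t)/\mathbb P[X>t]$, so $h\ge t$.
- $Y(s)$ is the remaining work of all jobs other than the tagged job.
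- $Y_z(s)$ is the remaining work of new jobs of original size at most $z$.
- The *waste* $\omega_z(s)\ge0$ is $n$ minus the total rate given to the tagged job and to new jobs of original size at most $z$.
- $\mu[f]:=h^{-1}\mathbf E^\circ\int_0^Xf(s)\,ds$. For an event $G$, we write $\mu(G):=\mu[\mathbf 1_G]$, which is a probability.

Suppose that $\pi'$ differs from $\pi$ only between the arrival of a tagged job and the next reset. By Little's law,
$$\mathbf E[T^\pi]-\mathbf E[T^{\pi'}]=\theta\,\mathbb P[X>t]\;\mathbf E^\circ\!\int_0^\tau(N^\pi-N^{\pi'})\,ds.$$
The left side is at most $LH(t)$, so
$$\mathbf E^\circ\!\int_0^\tau(N^\pi-N^{\pi'})\,ds\le(L+o(1))\,h. \tag{2}$$

**Lemma 6.** *Under $\pi$:*

- *(a) $\mathbf E^\circ\int_0^\tau N\,ds\le(L+C+o(1))h$. In particular, $\mu[N]\le L+C+o(1)$.*
- *(b) $\mathbf E^\circ[\sup_{s\le X}Y(s)]=o(h)$.*
- *(c) $\mathbf E^\circ[(T-X)^+]\le(\varepsilon+o(1))h$.*
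- *(d) If $r\ge n-1$, then $\mu[\omega_z]\le\varepsilon+r_{>z}+o(1)$ for each fixed $z$.*

*Proof.* (a) Let $\pi'$ use LCFS-$n$ on $[0,\tau]$. Given the history at time $0$, the mean of $\tau$ is at most $CX$, by Lemma 1. The number $N(0^-)$ is independent of $X$, and its mean is at most $\lambda\mathbf E[T^\pi]/\theta\le C$. So the jobs present at time $0$ contribute at most $Ch$ to $\mathbf E^\circ\int_0^\tau N^{\pi'}ds$.

Each new job has mean response time at most $C$, whatever happened before it arrived. So new jobs contribute at most $C\lambda\mathbf E^\circ[\tau]\le Ch$. Now apply (2).

(b) Fix $z$ and let $Y^*:=\sup_{s\le X}Y_z(s)$. The process $Y_z$ falls at rate at most $n$ and is zero at $\tau$, and $N\ge Y_z/z$. Hence $\int_0^\tau N\,ds\ge(Y^*)^2/(2nz)$, and (a) gives $\mathbf E^\circ[Y^*]=O(\sqrt h)$.

The work present just before time $0$ is at most $\sqrt t+nb$. New jobs larger than $z$ bring expected work $r_{>z}h$ by time $X$. So the quantity in (b) is at most $(r_{>z}+o(1))h$, and $z$ is arbitrary.

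(c) Integrating (1) over $u\ge t$ gives
$$\theta\,\mathbb P[X>t]\,\mathbf E^\circ[T-t]\le\mathbf E[(T^\pi-t)^+]\le(1+\varepsilon)\,\mathbb P[X>t]\,(h-t).$$
Hence $\mathbf E^\circ[T-X]\le(\varepsilon+o(1))h$. It remains to show that $\mathbf E^\circ[(X-T)^+]=o(h)$.

If $r\le n-1$, then $T\ge S=X$. Otherwise $\kappa=n-r$, and counting the work done by time $T$ gives $nT\ge S+A(T)-Y(T)$. Therefore
$$\kappa(X-T)^+\le\sup_{s\le X}|A(s)-rs|+\sup_{s\le X}Y(s).$$
Both terms have mean $o(h)$, by the $L^1$ functional law of large numbers and (b).

(d) By time $X$, the tagged job receives at least $\kappa X-(T-X)^+$ service. By (b), new jobs of size at most $z$ receive expected service $(r-r_{>z}-o(1))h$. Subtract both from $nh$, and use $\kappa=n-r$ and (c). ∎

### 5.2 Proof of the bound at high load

**Lemma 7.** *If $r>n-1$, then $L\ge(n-1)\log^*(1/\varepsilon)-C$.*

*Proof.* At time $s$, list the remaining sizes of the new jobs in decreasing order, padded with zeros. Let $U_k(s)$ be the sum of all entries after the first $k$. Set $U_k:=\infty$ for $k<0$. We first show that, for fixed $k\ge0$ and $y,z>0$,
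$$\mu(U_k\le y)\le\mu\big(U_{k-(n-1)}\le y+(n-1)z\big)+2e^{2\lambda y}(\varepsilon+r_{>z})+o(1). \tag{3}$$

Let $G(s)$ be the event that $U_k(s)\le y$ and at most $n-2$ of the first $k$ entries are at most $z$. If $U_k\le y$ and $G$ fails, then the last $n-1$ of these entries are at most $z$, so $U_{k-(n-1)}\le y+(n-1)z$. It remains to bound $\mu(G)$.

Suppose that $G(s)$ holds and nothing arrives in $(s,s+2y]$. In this window the tagged job receives at most $2y$ service. New jobs of size at most $z$ receive at most $y+2y(n-2)$. The capacity is $2ny$, so at least $y$ is wasted.

Given the history at time $s$, the window has no arrivals with probability $e^{-2\lambda y}$. Integrating over $s\in[0,X]$ gives
$$y\,e^{-2\lambda y}\,\mu(G)\,h\le\mathbf E^\circ\!\int_0^X\!\!\int_s^{s+2y}\omega_z(s')\,ds'\,ds\le2y\big(\mu[\omega_z]\,h+2ny\big).$$
Lemma 6(d) now yields (3).

Next we iterate (3). Since $r_{>z}\le Cz^{-(\alpha-1)/2}$, there is a constant $a\ge1$ such that, for all $y\ge1$ and $z:=e^{ay}/n$,
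$$y\le z,\qquad 2e^{2\lambda y}r_{>z}\le1/y,\qquad 2e^{2\lambda y}\le e^{ay}/y.$$
Put $v_0:=1$ and $v_{i+1}:=e^{av_i}$, so that $v_i\ge2^i$. Let $m$ be the largest index with $v_m\le1/\varepsilon$. Because $2av_{i+1}\le e^{2av_i}$, we have $\log^*v_i\le i+C$. Hence $m\ge\log^*(1/\varepsilon)-C$.

For $i<m$, inequality (3) becomes
$$\mu(U_k\le v_i)\le\mu(U_{k-(n-1)}\le v_{i+1})+2/v_i+o(1).$$
Start from $k=(n-1)(m-i)-1$ and apply this $m-i$ times, ending at $k=-1$. Since $N\le k$ implies $U_k=0$, we obtain
$$\mu\big(N<(n-1)(m-i)\big)\le4\cdot2^{-i}+o(1).$$
Summing over $i$,
$$\mu[N]\ge(n-1)\sum_{i=0}^{m-1}\mu\big(N\ge(n-1)(m-i)\big)\ge(n-1)(m-8)-o(1).$$
Lemma 6(a) completes the proof. ∎

### 5.3 Proof of the bound at critical load

**Lemma 8.** *If $r=n-1$, then $L\ge cJ(\varepsilon)-C$.*

*Proof.* Fix a large $x$ with $r_{>x}\ge\varepsilon$. For a small constant $\eta$, chosen below, set
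$$a:=\eta\,m_2(x)/r_{>x}=\eta\,x\varphi(x),\qquad f(y):=\big((2a-y)^+\big)^2.$$
The function $f$ is convex with $-4a\le f'\le0$. For $y,w\ge0$,
$$f(y+w)-f(y)\ge f'(y)\,w+w^2\,\mathbf 1\{y\le a,\ w\le a\}.$$

The tagged job uses at most one server, so $Y_x$ is served at rate at least $n-1-\omega_x$. Work enters $Y_x$ at mean rate at most $r=n-1$. The drift of $f(Y_x)$ is therefore at least
$$\lambda\,m_2(\min\{a,x\})\,\mathbf 1\{Y_x\le a\}-4a\,\omega_x.$$
Since $Y_x(0)=0$, the process $f(Y_x)$ starts at its maximum. Its expected total drift over $[0,X]$ is thus at most zero. By Lemma 6(d),
$$\lambda\,m_2(\min\{a,x\})\,\mu(Y_x\le a)\le8a\,r_{>x}+o(1)=8\eta\,m_2(x)+o(1).$$

Take $\eta\le1/c_1$. For $x$ beyond some $x_0(\eta)$, regular variation gives
$$m_2(\min\{a,x\})\ge m_2(c_1\eta x)\ge\tfrac12(c_1\eta)^{(2-\alpha)^+}m_2(x).$$
Because $(2-\alpha)^+<1$, we can fix $\eta$, independently of $x$ and $\varepsilon$, so that $\mu(Y_x\le a)\le\frac12+o(1)$. Hence $\liminf_t\mu[Y_x]\ge\frac\eta2x\varphi(x)$ whenever $x_0\le x<x_\varepsilon$.

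Finally, $N\ge\int_0^\infty Y_x\,x^{-2}dx$, since each new job contributes its remaining size divided by its original size. Fatou's lemma gives $\liminf_t\mu[N]\ge\frac\eta2J(\varepsilon)-C$. Now apply Lemma 6(a). ∎

### 5.4 Proof of the bound at low load

At low load the constant in Lemma 6(a) is too coarse, so we improve $\pi$ directly. During a burst of arrivals, the tagged job will lend out its server.

**Lemma 9.** *If $r<n-1$ and $\varepsilon$ is small enough, then $L\ge c$.*

*Proof.* Here $X=S\le T$. Choose $d>0$ with $\mathbb P[2d<S\le4d]>0$, and let $Q$ be a large integer. Divide $[0,X]$ into $\lfloor X/(9d)\rfloor$ *frames* of length $9d$, ignoring the remainder. A frame is *crowded* if at least $Q$ jobs with size in $(2d,4d]$ arrive in its first $d$ time units. This has some probability $q>0$.

The policy $\pi'$ simulates $\pi$ and copies its rates, with one change. At time $d$ into a crowded frame, it selects one of the first $Q$ such jobs uniformly at random. Until that job finishes or the frame ends, the tagged job gets rate zero. Meanwhile the selected job gets the larger of the rates that $\pi$ gives to these two jobs. The schedule is then filled. Only the tagged job can finish later under $\pi'$ than under $\pi$.

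**Gain.** At selection, each of the $Q$ jobs has more than $d$ work left. So with probability at least $\frac12$, policy $\pi$ needs at least $Qd/(2n)$ more time to finish the selected job.

Policy $\pi'$ finishes it within $8d$, unless $\pi$ gives the tagged job less than $4d$ service in the rest of the frame. In each such frame the tagged job falls $4d$ behind, so there are at most $(T-X)/(4d)$ of them. Put $g:=Qd/(2n)-8d$. By Lemma 6(c), the expected total gain is at least
$$g\Big(\frac q{18d}-\frac\varepsilon{4d}-o(1)\Big)h.$$

**Loss.** At time $X$, the work under $\pi'$ is at most $Y(X)+(T-X)$, plus $4d$ for each crowded frame. By Lemmas 1 and 6, the expected extra delay of the tagged job is at most $C_1(q+\varepsilon+o(1))h$, where $C_1$ does not depend on $Q$.

Fix $Q$ so that $g\ge18d(C_1+1)$. The net gain is then at least $(q-C\varepsilon-o(1))h$. For small $\varepsilon$, inequality (2) gives $L\ge q/2$. ∎

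## 6 Policies That Match the Lower Bounds

Fix $\varepsilon\in(0,1)$ and put $\varepsilon':=\varepsilon/(4\alpha)$, so that $(1+\varepsilon')^\alpha\le1+\varepsilon/2$.

### 6.1 Patching a nearly mean-optimal policy

Take a policy $\pi_0$ with $\mathbf E[T^{\pi_0}]\le\mathrm{OPT}+H(t)$. In each cycle, the *patched policy* follows $\pi_0$ until a job larger than $\delta t$ arrives. We call this job the *lead*. From then until the next reset, the policy follows a non-idling *rule*.

Jobs that the lead finds in the system are *old*, and later arrivals in the cycle are *new*. Let $S$ and $X$ refer to the lead, and let $V$ be as in Lemma 3.

**Lemma 10.** *Suppose that, given the history at the lead's arrival, the rule has the following properties for all large $t$ and all $u\ge t$.*

- ***(P1)*** *Each old job stays for a further expected time at most $C(1+V)$. If $V\le\gamma u$, it stays more than $u/2$ with probability at most $C(1+V)\bar F(u)$. If also $S\le\delta u$, the lead stays more than $u$ with probability at most $C(1+V+X)\bar F(u)$.*
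- ***(P2)*** *The expected total response time of the new jobs is at most $\psi(X)+C_\varepsilon(1+V)$. The expected number of them with response time above $u$ is at most $C_\varepsilon(1+V+X)\bar F(u)$.*
- ***(P3)*** *The lead finishes within $\max\{t,(1+\varepsilon')X\}$ with probability $1-o(1)$, uniformly over $S>\delta t$ and over $V$ in any bounded set.*

*Then for large $t$ the patched policy is $(\varepsilon,t)$-tail optimal, and its mean response time is at most $\mathrm{OPT}+\mathbf E[\psi(X);S>\delta t]+CH(t)$.*

*Proof.* Write $\langle f\rangle$ for the mean of $f$ over leads, multiplied by the fraction of jobs that are leads. Let $N_0\le M$ be the number of old jobs. Let $\bar V$ be the total inflated size that has arrived so far in the current cycle, in steady state. It is finite, and its law does not depend on $t$.

Using PASTA when $V\le t$ and Lemma 3 when $V>t$, we get
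$$\begin{aligned}
\langle X\rangle&\le\mathbf E[X;S>\delta t]\le CH(t),\\
\langle1+V\rangle&\le\bar F(\delta t)\,\mathbf E[1+\min\{\bar V,t\}]+Ct^{-\alpha-1}=o(H(t)),\\
\langle N_0(1+V)\rangle&\le\bar F(\delta t)(1+t)\,\lambda\mathbf E[T^{\pi_0}]+Ct^{-\alpha-1}\le CH(t).
\end{aligned} \tag{4}$$

**Mean.** A job that is not old, new or a lead has the same response time as under $\pi_0$. The lead leaves by the next reset, so its expected response time is at most $C(1+V+X)$. The bound follows from (P1), (P2) and (4).

**Tail.** Fix $u\ge t$. All estimates below are uniform in $u$. We split the jobs with response time above $u$ into three cases.

*Case 1: jobs other than new jobs, in cycles with $\max\{\sigma,V\}>\gamma u$.* By Lemma 3, these contribute $O(u^{-\alpha-1})=o(\bar F(u))$.

*Case 2: all remaining jobs, except leads with $S>\delta u$.* A job that leaves by time $\sigma\le\gamma u$ does not count. An old job counts only if it stays a further $u/2$. By (P1), (P2) and (4), this case contributes at most $C_\varepsilon H(t)\bar F(u)=o(\bar F(u))$.

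*Case 3: leads with $S>\delta u$.* Such a lead either has $(1+\varepsilon')X>u$ or misses the deadline in (P3). By (P3) and the finiteness of $\bar V$, missed deadlines contribute $o(\bar F(\delta u))=o(\bar F(u))$.

In total,
$$\mathbb P[T>u]\le\mathbb P[(1+\varepsilon')X>u]+o(\bar F(u))\le\big(1+\tfrac\varepsilon2+o(1)\big)\,\mathbb P[X>u].\qquad∎$$

For the rest of this section, the lead arrives at time $0$ and the next reset is at time $\tau$. Expectations are conditional on the history at time $0$, so $\mathbf E[\tau]\le C(1+V+X)$.

### 6.2 STOCK: high load

Let $r>n-1$. Choose a large constant $y_0\ge b$, independent of $\varepsilon$, and define
$$y_{i+1}:=\exp\Big(\frac{\sqrt{y_i}}{\alpha+1}\Big),\quad \ell_i:=y_i^{\alpha+1},\quad p_i:=e^{-\sqrt{y_i}},\quad \eta_i:=\frac{4np_i}{\kappa},\quad K:=\lceil2\lambda\ell_0\rceil.$$
Note that $\ell_{i+1}p_i=1$. For large $y_0$ we also have
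$$y_{i+1}\ge2y_i,\qquad y_{i+1}^{1/4}\ge\exp(y_i^{1/4}),\qquad \eta_i\le y_i^{-1/4}\le2^{-i}.$$
So $m:=\log^*(1/\varepsilon')$ satisfies $\eta_m\le\varepsilon'$ and $m\le\log^*(1/\varepsilon)+C$.

*Class $0$* consists of the sizes in $(0,b]$. For $i\ge1$, *class $i$* consists of the sizes in $(y_i,2y_i]$.

**Definition (STOCK).** The *depth* $j=j(X)$ is the least $j\in\{0,\dots,m\}$ with $(1+\eta_j)X\le t$, or $m$ if there is none. The *closing time* is $(1+\eta_j)X$. There are *shelves* $0,\dots,j$. Shelf $0$ has $K$ slots, and every other shelf has $n-1$. All slots start blank.

- Old jobs become *active* at time $0$. A new job outside classes $0,\dots,j$ becomes active on arrival.
- Until the closing time, an arriving job of class $i\le j$ is pushed onto shelf $i$. After the closing time, it becomes active and a blank is pushed instead.
- Each push removes the oldest entry of that shelf. If this entry is an unfinished job, it becomes active. A finished job keeps its slot until it is pushed off.

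The servers run the first $n$ unfinished jobs in the following order: active jobs, most recently activated first; then the lead; then shelf $0$, shelf $1$, and so on.

**Lemma 11.** *If $r>n-1$, then $\Pi^+(\varepsilon)\le(n-1)\log^*(1/\varepsilon)+C$.*

The main step is to show that the shelves rarely run out. We define *shortage events*, which depend only on the arrivals.

- $D_0(s)$ occurs if the class-$0$ arrivals in $(s-\ell_0,s]$ number more than $K$, or have total size at most $(n-1)(\ell_0+b)$.
- For $i\ge1$, $D_i(s)$ occurs if fewer than $n-1$ class-$i$ jobs arrive in $(s-\ell_i,s]$, or if $D_{i-1}$ holds for total time at least $y_i$ in that window.

Thus $D_i(s)$ is determined by the arrivals in $(s-\Lambda_i,s]$, where $\Lambda_i:=\ell_0+\dots+\ell_i$.

**Lemma 12.** *Let $i\le j$, and let $s$ lie between $\Lambda_i$ and the closing time. If the lead is unfinished at time $s$ and $D_i(s)$ fails, then shelf $i$ holds at least $n-1$ unfinished jobs.*

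*Proof.* We use induction on $i$. For $i=0$, all class-$0$ arrivals of the window are still on the shelf. The lead outranks them, so together they have received at most $(n-1)\ell_0$ service. More than $(n-1)b$ of their work remains, and each has size at most $b$.

For $i\ge1$, the shelf holds $n-1$ jobs that arrived in the window. They are served only when shelf $i-1$ has fewer than $n-1$ unfinished jobs. By induction, this happens only while $D_{i-1}$ holds. So each has received less than $y_i$ service and is unfinished. ∎

**Lemma 13.** *If $y_0$ is large enough, then $\mathbb P[D_i(s)]\le p_i$ for all $i$ and all $s\ge\Lambda_i$.*

*Proof.* Class $0$ has bounded sizes and brings work at a rate above $n-1$. Chernoff bounds give $\mathbb P[D_0(s)]\le2e^{-c\ell_0}\le p_0$.

Let $i\ge1$. By regular variation, the number of class-$i$ arrivals in the window is Poisson with mean at least $y_i^{2/3}$. It is below $n-1$ with probability at most $p_i/2$.

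Now cut the window into blocks of length $\Lambda_{i-1}$, the last possibly shorter. Note that $1\le\Lambda_{i-1}\le2\ell_{i-1}\le y_i^{1/3}$. Let $\zeta_k\in[0,1]$ be the time for which $D_{i-1}$ holds in block $k$, divided by $\Lambda_{i-1}$.

The $\zeta_k$ with even $k$ are independent, and so are those with odd $k$. By induction, $\sum_k\mathbf E[\zeta_k]\le\ell_ip_{i-1}=1$. Since $e^\zeta\le1+2\zeta$ on $[0,1]$, the sum over either parity satisfies $\mathbf E[\exp(\sum\zeta_k)]\le e^2$. Markov's inequality gives
$$\mathbb P\Big[\Lambda_{i-1}\sum_k\zeta_k\ge y_i\Big]\le2\exp\big(2-\tfrac12y_i^{2/3}\big)\le p_i/2.\qquad∎$$

*Proof of Lemma 11.* We check the hypotheses of Lemma 10.

**Active jobs.** For $0\le s<s'$, the work activated in $(s,s']$ is at most $Kb+\hat A(s')-\hat A(s)$. To see this, note that an activated class-$0$ job either was on its shelf at time $s$ or arrived afterwards. An arrival of size $x$ in a class $i\ge1$ activates at most $3x$ work, which is at most its inflated size.

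An active job waits only while the servers run $n$ jobs activated at the same time or later. So jobs of total size $w$ that are activated together all finish within a busy period $B(nw+Kb)$, driven by the later arrivals.

**(P1).** The old jobs finish within $B(nV+Kb)$. The lead waits only while $n$ active jobs run, so it finishes within $B(n(V+S)+Kb)$. For large $t$ we have $2n\gamma u+Kb\le(n-\hat r)u/4$, so Lemma 2 applies with $u/2$ in place of $u$.

**(P2).** An arrival of size $x$ activates at most two jobs, of total size at most $b+3x$. Averaging over $x$ and using Lemma 2, their active time has mean at most $C$, and exceeds $u/2$ with probability at most $C\bar F(u)$. These bounds hold whatever happened before the arrival, and the expected number of arrivals is $\lambda\mathbf E[\tau]$.

A job stays on a shelf for at most $\max\{K,n-1\}$ further arrivals of its class. This takes more than $u/2$ with probability at most $C_\varepsilon\bar F(u)$. The shelves hold at most $K+(n-1)j$ jobs, and they clear in expected time at most $C_\varepsilon$ after closing. Since $j\eta_j\le1$, (P2) holds with
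$$\psi(X)=\big((n-1)\,j(X)+C\big)X.$$

**(P3).** The closing time $z:=(1+\eta_j)X$ is at most $\max\{t,(1+\varepsilon')X\}$. Suppose the lead is unfinished at time $z$. Then the idle capacity in $[0,z]$ is at least
$$nz-V-S-A(z)=\kappa\eta_jX-V-(A(z)-rz).$$
By Lemma 12, the idle capacity is also at most $n\Lambda_j+n\int_{\Lambda_j}^z\mathbf 1\{D_j(s)\}\,ds$.

The process $\mathbf 1\{D_j(s)\}$ is stationary, with a finite range of dependence. Divide both bounds by $X$ and let $X\to\infty$, with $j$ fixed and $V$ bounded. The lower bound tends in probability to $\kappa\eta_j$. By Lemma 13, the upper bound tends to a limit of at most $2np_j=\kappa\eta_j/2$. So the probability that the lead is unfinished tends to $0$. There are only $m+1$ depths, so (P3) follows.

**Cost.** For $i<m$, we have $j(X)>i$ exactly when $X>t/(1+\eta_i)$. Taking expectations over the job size,
$$\mathbf E[j(X)X]=\sum_{i<m}H\Big(\frac t{1+\eta_i}\Big)\sim H(t)\sum_{i<m}(1+\eta_i)^{\alpha-1}\le(m+C)H(t).$$
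Lemma 10 now gives $\Pi^+(\varepsilon)\le(n-1)m+C$. ∎

### 6.3 SHARE: low and critical load

**Definition (SHARE).** Let $\xi:=0$ if $r<n-1$, and $\xi:=\varepsilon'/2$ if $r=n-1$. Serve the old jobs one at a time, and then the lead, at rate $1-\xi$. Send each new job to one of $n$ virtual servers, chosen uniformly at random. Each virtual server has speed $(n-1+\xi)/n$ and runs Preemptive Shortest Job First (PSJF), with ties broken by arrival order. Fill the resulting schedule.

**Lemma 14.** *If $r<n-1$, then $\Pi^+(\varepsilon)\le C$. If $r=n-1$, then $\Pi^+(\varepsilon)\le CJ(\varepsilon)$.*

*Proof.* The old jobs finish by time $2V$, and the lead by $(V+X)/(1-\xi)$. This gives (P1) and (P3).

For (P2) we use two facts about PSJF in a stationary unit-speed M/G/1 queue with load below $1$:

- For regularly varying sizes, the response time tail is $O(\bar F(u))$ [4].
- A job of size $x$ has mean response time at most $\frac{x}{1-\rho_x}+\frac{\lambda m_2(x)}{2(1-\rho_x)^2}$, where $\rho_x$ is the load from sizes at most $x$ [15].

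**One virtual server in steady state.** Let $a:=n-1+\xi-r>0$. After rescaling, the response time tail is at most $C_\varepsilon\bar F(u)$. For large $x$, the sizes in $(x,2x]$ contribute at most
$$C\bigg(\frac{r_{>x}}{a+r_{>x}}+\varphi(x)\Big(\frac{r_{>x}}{a+r_{>x}}\Big)^2\bigg)$$
to the mean response time. Bounded sizes contribute at most $C$.

Sum this over $x=2^k$. The terms with $x\le x_a$ are at most $C\varphi(x)$ each, so they total at most $CJ(a)$. For $x>x_a$, replace each denominator by $a$. The resulting terms are regularly varying with negative exponents, so they total at most $C(1+\varphi(x_a))\le CJ(a)$.

The mean is therefore at most $CJ(a)$. At low load this is a constant. At critical load $a=\varepsilon/(8\alpha)$, and $J(a)\le CJ(\varepsilon)$ by regular variation.

**Stopping at the reset.** Each virtual server starts empty. Continue it past $\tau$, and split time into its regenerative periods, each an idle period followed by a busy period. Let $\tau'$ be the end of the last period that starts before $\tau$.

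Whether a period starts before $\tau$ is known when it starts. By Wald's identity, the expected total response time in these periods is $(\lambda/n)\mathbf E[\tau']$ times the stationary mean. The same holds for the number of response times above $u$. So it suffices to show that $\mathbf E[\tau']\le2\mathbf E[\tau]+C_\varepsilon$.

Let $W$ be the virtual server's workload. Then $\mathbf E[\tau'-\tau]\le C_\varepsilon(1+\mathbf E[W(\tau)])$. If the server received only jobs of size at most $z$, its squared workload would have drift at most $\lambda z^2$. Adding back the larger jobs gives
$$\mathbf E[W(\tau)]\le z\sqrt{\lambda\mathbf E[\tau]}+r_{>z}\mathbf E[\tau].$$
Taking $z$ large, depending on $\varepsilon$, gives the required bound on $\mathbf E[\tau']$.

Thus (P2) holds with $\psi(X)=CJ(a)X$, and Lemma 10 completes the proof. ∎

## 7 Discussion

### 7.1 Why the price peaks at critical load

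The three regimes differ in what happens to the other jobs while a large job holds a server. At low load their backlog shrinks, so only a bounded price is paid. At high load their backlog grows while the large job runs and shrinks while it is paused. The scheduler can steer the backlog in both directions, which is how STOCK keeps shelf $0$ supplied.

At critical load the backlog has no drift while the large job runs, and that job can be paused only about an $\varepsilon$ fraction of the time. The other jobs are therefore in heavy traffic, even though the system as a whole is not.

### 7.2 Packing needs reserves of many sizes

Section 8.2 of [1] attributes the tail benefit of sympathy to better packing. At high load, Theorem 4 shows that nearly perfect packing requires an unbounded number of waiting jobs, but one that grows extremely slowly. The coefficient $n-1$ counts the servers that the large job cannot use. A lull in arrivals draws on $n-1$ reserve jobs at once, so every size scale must be stocked $n-1$ times.

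## 8 Conclusion

With two or more servers and known, regularly varying job sizes, no policy is both mean optimal and strongly tail optimal. The mean cost of a near-optimal tail beyond $t$ vanishes as $t$ grows. We have determined this cost up to constant factors at low and critical load, and up to an additive $O(H(t))$ at high load.

Our limits take $t\to\infty$ first, and the constants in STOCK are large, so the results do not address practical percentiles. Two further questions remain. One is how the three regimes join when the load approaches $\frac{n-1}{n}$ as $\varepsilon\to0$. The other is the price when job sizes are unknown, since STOCK relies on choosing its reserves by size.

## References

[1] Z. Li, M. Harchol-Balter, A. Scheller-Wolf. SPLIT: SymPathy for Large jobs Improves Tail latency. arXiv:2605.13749, 2026.

[2] Z. Li, M. Harchol-Balter, A. Scheller-Wolf. DynaSPLIT: Strong tail-optimal scheduling for the M/G/n with heavy-tailed job sizes. arXiv:2610.17329, 2026.

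[3] L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. *Operations Research*, 1968.

[4] M. Nuyens, A. Wierman, B. Zwart. Preventing large sojourn times using SMART scheduling. *Operations Research*, 2008.

[5] I. Grosof, Z. Scully, M. Harchol-Balter. SRPT for multiserver systems. *Performance Evaluation*, 2018.

[6] I. Grosof, D. Hurtado-Lange. Outperforming multiserver SRPT at all loads. arXiv:2510.25963, 2025.

[7] M. Lin, A. Wierman, B. Zwart. Heavy-traffic analysis of mean response time under shortest remaining processing time. *Performance Evaluation*, 2011.

[8] Z. Scully, I. Grosof, M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *POMACS*, 2020.

[9] A. Wierman, B. Zwart. Is tail-optimal scheduling possible? *Operations Research*, 2012.

[10] S. Meyn. Dynamic safety-stocks for asymptotic optimality in stochastic networks. *Queueing Systems*, 2005.

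[11] J. Spencer, M. Sudan, K. Xu. Queuing with future information. *Annals of Applied Probability*, 2014.

[12] M. Neely. Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks. *IEEE JSAC*, 2006.

[13] R. Xie, I. Grosof, Z. Scully. Heavy-traffic optimal size- and state-aware dispatching. *POMACS*, 2024.

[14] S. Resnick, G. Samorodnitsky. Activity periods of an infinite server queue and performance of certain heavy tailed fluid queues. *Queueing Systems*, 1999.

[15] M. Harchol-Balter. *Performance Modeling and Design of Computer Systems*. Cambridge University Press, 2013.

[16] N. Bingham, C. Goldie, J. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[17] M. Bender, M. Farach-Colton, S. Fekete, J. Fineman, S. Gilbert. Reallocation problems in scheduling. arXiv:1305.6555, 2013.

## Appendix A: Proofs of Lemmas 2 and 3

Both proofs use a standard truncation bound, of the kind found in [14]. Let $v:=(n+\hat r)/2$, and let $\hat A_{\le x}(s)$ be the part of $\hat A(s)$ due to jobs of size at most $x$. For every $\beta>0$ there is $\nu\in(0,1]$ such that, as $s\to\infty$,
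$$\mathbb P[\hat A_{\le\nu s}(s)>vs]=O(s^{-\beta}). \tag{5}$$

To prove (5), fix $p$ with $1<p<\min\{\alpha,2\}$ and set $\vartheta:=\beta\log s/((v-\hat r)s)$. On $\{S\le\nu s\}$ we have $e^{\vartheta\hat S}\le s^{C\beta\nu}$. Also, $\mathbf E[\hat S^2;S\le\nu s]=O(s^{2-p})$. Using $e^x\le1+x+x^2e^x$ for $x\ge0$,
$$\log\mathbf E\big[e^{\vartheta\hat A_{\le\nu s}(s)}\big]\le\vartheta\hat rs+O\big(s^{1-p+C\beta\nu}\log^2s\big).$$
For small $\nu$ the last term tends to $0$, and Markov's inequality gives (5).

*Proof of Lemma 2.* Take $\beta=\alpha+1$. A job larger than $\nu u$ arrives by time $B(w)$ with probability at most $\lambda\bar F(\nu u)\mathbf E[B(w)]\le Cw\bar F(u)$. If none does and $B(w)>u$, then $\hat A_{\le\nu u}(u)>nu-w\ge vu$. By (5), this has probability $O(u^{-\alpha-1})=O(\bar F(u))$. ∎

*Proof of Lemma 3.* Take $\beta=4\alpha+12$, $\delta:=\nu\gamma/n$ and $s:=\gamma u/n$. Then $\delta t\le\nu s$. By (5), except with probability $O(u^{-\beta})$, the arrivals strictly before $\min\{\sigma,s\}$ have total inflated size at most $vs$.

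On this event, $\sigma\le s$ implies $\max\{\sigma,V\}\le\gamma u$. If instead $\sigma>s$, then $Z$ is zero for at least $(1-v/n)s$ time within the cycle. The total time in a cycle with $Z=0$ is at most an exponential variable plus $nb$ times a geometric variable, so it has an exponential tail. Hence
$$\mathbb P[\max\{\sigma,V\}>\gamma u]\le Cu^{-\beta}\qquad\text{for all }u\ge t.$$

It follows that $\sigma$ and $V$ have fourth moments $O(t^4)$. Since $\sigma$ is a stopping time, $\mathbf E[M^2]\le2\lambda^2\mathbf E[\sigma^2]+2\lambda\mathbf E[\sigma]=O(t^2)$. Hölder's inequality with exponents $2,4,4$ bounds the expectation in the lemma by $Ct^2u^{-\beta/4}\le Cu^{-\alpha-1}$. ∎
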